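\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ReLU}{\texttt{ReLU}}
\newcommand{\UpDown}{\texttt{UpDown}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\res}{res}

\title{Particle Shooting Converges at One-Dimensional Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shooting formulation of deep learning generates all the weights of a continuous-depth network from $K$ Hamiltonian particles, which stand in for the data distribution. Treating the particles as a discretization of that distribution gives errors of order $K^{-1/d}$ or $K^{-1/2}$. We ask which dimension the particles really have to resolve, and show that it is the dimension of the depth axis. For analytic activations, every critical network is reproduced to accuracy $e^{-cK}$ by $K$ of its own training points, suitably reweighted, whatever the sample size. For the \ReLU\ vector field $A\sigma(x)+b$ and inputs with a bounded density, the error is $K^{-2}$ in the weights and $K^{-4}$ in the training objective, although the shooting equations are discontinuous. The same rates hold for $n$ random samples until the weight error reaches $n^{-2/3}$. In every dimension, we prove matching lower bounds for \ReLU\ and $\tanh$, valid for all bounded ensembles with freely chosen positions and momenta.
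\end{abstract}

\section{Introduction}

Training a continuous-depth network \cite{chen} with a quadratic penalty on the weights is an optimal control problem. At a critical point, each training sample carries a position and a momentum, and the weights $\theta(t)$ are an explicit average over the samples. Vialard, Kwitt, Wei and Niethammer \cite{shooting} turned this into a parameterization. They replace the $n$ samples by an ensemble of $K\ll n$ particles, integrate the optimality equations forward, and learn only the initial conditions. They leave open whether the optimal weights are recovered as $K\to\infty$ and how many particles are needed. They also point out that image registration, where the method originates, takes place in dimension three, whereas learning takes place in high dimension.

This suggests a more basic question: \emph{which dimension does the ensemble have to resolve?} The expected answer is the dimension $d$ of the data. Mean-field stability estimates bound the error in the weights by a Wasserstein distance between ensembles, and $K$ atoms approximate a density on $\R^d$ no better than $K^{-1/d}$ in that distance. Random sampling removes $d$ from the exponent, but already at $t=0$ it makes an error of order $K^{-1/2}$.

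We show that the answer is \emph{one}. The particles interact only through the curve $t\mapsto\theta(t)$. An ensemble therefore need not resemble the data. It only has to integrate correctly a family of functions indexed by depth, and the cost of doing so is set by their regularity in $t$. Since shooting is an initial value problem, such a quadrature can be turned into an exact solution of the particle equations without inverting the Hessian of the objective. No convexity or nondegeneracy is needed.

The \ReLU\ activation, which is the one used in the regression experiments of \cite{shooting}, poses a further difficulty. Its momentum equation is discontinuous, and four particles can already have two different futures. We obtain stability by making it part of the quadrature: the particles are selected so that, on average and at every dyadic scale, they spend as much time near the kinks as the data do.

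Our \textbf{contributions} are the following.
1) For analytic vector fields, $O(\log(1/\eps))$ particles reproduce any bounded ensemble to accuracy $\eps$. For $\tanh$ the constant is polynomial in the dimension, the depth and the momentum.
2) For \ReLU\ vector fields, including the \UpDown\ model, $O(\eps^{-1/2})$ particles suffice under a margin condition. For the model $A\sigma(x)+b$, we verify this condition for bounded densities and for random samples from them.
3) In both cases the error in the training objective is $O(\eps^2)$.
4) These rates are optimal in every dimension among bounded ensembles.

\section{Related work}

Our argument connects mean-field limits of neural ODEs with the reduction of measures by moment matching.

\textbf{Mean-field training of neural ODEs.}
E, Han and Li \cite{ehl} show that near a stable solution of the mean-field maximum principle there is a solution of the sampled one, at a distance governed by Monte Carlo fluctuations. Bonnet et al.\ \cite{bonnet} prove stability with respect to the data in Wasserstein distance. Jabir et al.\ \cite{jabir} and Liao et al.\ \cite{liao} give rates in the sample size for relaxed and for stochastic models. Owhadi \cite{owhadi} develops Hamiltonian shooting for kernel networks and discusses its mean-field limit. In these works the particles approximate a distribution. We choose them to approximate one trajectory, which allows rates beyond the Monte Carlo rate in every dimension. We know of no earlier rates of this kind, or matching lower bounds, for the ensembles of \cite{shooting}.

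\textbf{Particle methods.}
The classical stability estimate is due to Dobrushin \cite{dobrushin}. Deterministic particle methods have errors that are powers of the mesh size $K^{-1/d}$ \cite{raviart}, and sparse sets of control points are used in registration \cite{durrleman}. For discontinuous interactions, Carrillo et al.\ \cite{carrillo} obtain stability from the small mass of a neighborhood of the discontinuity. A similar condition on level sets is standard in bang-bang control \cite{hinze}. Our margin condition is of this type. The additional step here is to transfer it to an atomic measure that may be far from the original one.

\textbf{Moment matching.}
Carath\'eodory's theorem reduces a measure to a few atoms while preserving finitely many integrals \cite{bayer}. This is the basis of recombination \cite{litterer}, of positively weighted kernel quadrature \cite{hayakawa}, and of gradient matching for models with finitely many parameters \cite{cosentino}. Crisan and McMurray \cite{crisan} exploit the time regularity of a scalar interaction in cubature for McKean--Vlasov equations. We use both ideas. In our setting the parameter is infinite-dimensional, and the measure is reduced once, at $t=0$, after which the particles evolve without correction.

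\textbf{Nonlinear approximation.}
We use adaptive bisection in the manner of Birman and Solomyak \cite{birman}. One of our lower bounds is a covering argument of the kind used for Lipschitz widths \cite{petrova}. Finally, particles should be distinguished from neurons. The optimal $L^2$ rate for shallow \ReLU\ networks with $K$ neurons and bounded coefficients, on the unit ball of their variation space, is $K^{-1/2-3/(2d)}$ \cite{siegel}. Our rate $K^{-2}$ is its value at $d=1$.

\section{Thinning a Hamiltonian particle ensemble}
\label{sec:main}

We consider vector fields that are linear in the parameter,
\[
\dot x=f(x,\theta(t))=X(x)\theta(t),\qquad x\in\R^d,\quad \theta(t)\in\R^m,\quad 0\le t\le T,
\]
with $X:\R^d\to\R^{d\times m}$ Lipschitz. The \emph{affine model} is $f(x,\theta)=A\sigma(x)+b$, with $\theta=(A,b)$ and $m=d(d+1)$. The \UpDown\ model of \cite{shooting}, with its initial affine lift held fixed, is also of this form on the augmented state space. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator norms, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for norms of functions of $t$. If $\varphi^\theta_t$ is the flow, the training objective is
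\begin{equation}\label{eq:objective}
\E(\theta)=\frac12\|\theta\|_2^2+\int\ell(\varphi^\theta_T(x),y)\ud\rho(x,y).
\end{equation}
Here $\rho$ is a probability measure with bounded support, either a population or an empirical measure. The loss is nonnegative and $C^2$, with bounded Hessian in its first argument. Other positive definite quadratic penalties reduce to this one by a linear change of $\theta$.

\textbf{Optimality equations.}
An \emph{ensemble} consists of a probability space $(\Omega,\mu)$ and measurable families of paths $q(t,\omega),p(t,\omega)\in\R^d$ satisfying
\begin{equation}\label{eq:ensemble}
\dot q=f(q,\theta),\qquad
\dot p=-\partial_xf(q,\theta)^\top p,\qquad
\theta(t)=\int g(t,\omega)\ud\mu(\omega),\qquad g:=X(q)^\top p .
\end{equation}
We call $\theta$ \emph{critical} if it comes from an ensemble with $\mu=\rho$, $q(0)=x$ and $p(T)=-\nabla\ell(q(T),y)$. Minimizers of $\E$ are critical in all the cases treated below (Appendix~\ref{app:objective}).

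\textbf{Thinning.}
A \emph{$K$-particle ensemble}, as in \cite{shooting}, consists of pairs $(q_j,p_j)_{j\le K}$ that solve the first two equations with $\theta=\sum_jX(q_j)^\top p_j$. A \emph{thinning} of an ensemble is obtained by keeping its initial conditions, replacing $\mu$ by a probability measure $\nu=\sum_{j\le K}w_j\delta_{\omega_j}$, and solving \eqref{eq:ensemble} again. The momentum equation is linear in $p$, so this is the $K$-particle ensemble with initial conditions
\[
\big(q(0,\omega_j),\ w_j\,p(0,\omega_j)\big),\qquad j=1,\dots,K .
\]
Its total initial momentum is at most $\sup|p(0)|$. For a critical network, its particles start at training inputs. We mark the solution of the thinned system with a tilde.

\subsection{Analytic activations}

In Appendix~\ref{app:analytic} we prove the following theorem.

\begin{theorem}\label{thm:analytic}
Consider an ensemble with $|p|\le M$. Suppose that $X$ extends holomorphically, with $\|X\|\le\beta$, to the points of $\mathbb C^d$ within distance $r$ of the positions $q(t,\omega)$. Put $\Lambda=\beta^2M/r$. For every $\eps\in(0,1)$ there is a thinning with
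\[
K\le C\,m\,(1+\Lambda T)\Big(1+\Lambda T+\log\frac1\eps\Big)
\qquad\text{and}\qquad
\|\tilde\theta-\theta\|_\infty\le\beta M\eps ,
\]
where $C$ is an absolute constant.
\end{theorem}

For the affine model with $\sigma=\tanh$, we can take $r=1/2$ and $\beta=\sqrt{d+1}$, wherever the particles are. Then $\Lambda=2(d+1)M$, and the bound is polynomial in $d$, $M$ and $T$. On bounded data the theorem also covers the affine and \UpDown\ models with sigmoid, softplus or GELU activation.

\subsection{The \ReLU\ activation}

Let $\sigma(s)=\max(s,0)$. A \emph{\ReLU\ model} is a vector field
\[
f(x,\theta)=W_1(\theta)\sigma(x_I)+W_2(\theta)x+W_3(\theta),
\]
where $I$ is a set of coordinates and the $W_k$ are linear in $\theta$, with $\|W_k(\theta)\|\le|\theta|$. The affine and \UpDown\ models are examples. Another bound on the $W_k$ would only change constants.

In \eqref{eq:ensemble} we allow $\sigma'(0)$ to be any number in $[0,1]$, chosen measurably for each time, particle and coordinate. Finite ensembles then have local solutions in the sense of differential inclusions \cite{filippov}. Our estimates hold for \emph{every} solution, so they do not depend on a convention at the kink.

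The time that a particle spends near the kinks is
\[
O_\delta(\omega)=\Big|\Big\{t\in[0,T]:\ \min_{i\in I}|q_i(t,\omega)|\le\delta\Big\}\Big| .
\]
We say that the ensemble has \emph{margin $\kappa$ down to scale $\eps$} if
\begin{equation}\label{eq:margin}
\int O_\delta\ud\mu\le\kappa\delta\qquad\text{for all }\delta\ge\eps .
\end{equation}
This is a condition on an average. Individual particles may touch a kink tangentially or cross it infinitely often.

\begin{theorem}\label{thm:relu}
Given $R,T,\kappa$, there are $C,\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$, and consider an ensemble for a \ReLU\ model with $|q|,|p|\le R$ and with margin $\kappa$ down to scale $\eps$. Then it has a thinning with
\[
K\le C\,m\,\eps^{-1/2}
\]
particles, all of whose solutions extend to $[0,T]$ and satisfy $\|\tilde\theta-\theta\|_\infty\le C\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:relu}. For the affine model, the margin follows from a condition on the inputs alone (Appendix~\ref{app:margin}).

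\begin{proposition}\label{prop:margin}
Consider the affine \ReLU\ model and an input distribution with bounded density and bounded support. For every $R$ there is $\kappa$ such that the trajectories $q=\varphi^\theta_t(x)$ have the following properties.
\begin{enumerate}
\item[(a)] Under the input distribution, \eqref{eq:margin} holds down to scale $0$ whenever $\|\theta\|_2\le R$.
\item[(b)] Under the empirical measure of $n$ independent inputs, with probability at least $1-\exp(-n^{1/3})$, \eqref{eq:margin} holds down to scale $n^{-2/3}$ for all $R$-Lipschitz paths $\theta$ with $\|\theta\|_\infty\le R$ simultaneously.
\end{enumerate}
\end{proposition}

\subsection{Consequences for training}

At a critical point, the error in the objective is quadratic in the error in the weights. The margin condition keeps this true for \ReLU\ (Appendix~\ref{app:objective}).

\begin{corollary}\label{cor:training}
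Let $\theta$ be critical, with $\|\theta\|_2\le R$. For every $K\ge C$ it has a thinning with at most $K$ particles such that
\[
\|\tilde\theta-\theta\|_\infty\le C\eps_K,\qquad |\E(\tilde\theta)-\E(\theta)|\le C\eps_K^2 ,
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] $X$ is real analytic, $\rho$ is arbitrary, and $\eps_K=e^{-cK}$.
\item[(b)] The model is affine with \ReLU, the inputs have a bounded density, and $\eps_K=K^{-2}$.
\item[(c)] The model is affine with \ReLU, $\rho$ is the empirical measure of $n\ge C$ independent samples from a distribution as in (b), and $\eps_K=K^{-2}+n^{-2/3}$. This holds for all $\theta$ and $K$ at once, with probability at least $1-\exp(-n^{1/3})$.
\end{enumerate}
The constants $c,C>0$ depend on the model, the loss, $T$, $R$, and the bounds on the support and density of the data. They do not depend on $n$.
\end{corollary}

Minimizers satisfy $\|\theta\|_2^2\le2\E(0)$, so the corollary bounds the price of restricting training to $K$-particle ensembles. For instance, the weights are recovered to accuracy $O(n^{-1/2})$, and the minimum of the objective to accuracy $O(1/n)$, by $O(\log n)$ particles for $\tanh$ and by $O(n^{1/4})$ particles for \ReLU.

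\textbf{Support vectors.}
Let $\ell(x,y)=\frac\gamma2|x-y|^2$. The thinned network is then \emph{exactly} critical for the $K$ selected inputs, with weights $w_j$ and labels $\tilde y_j=\tilde q(T,\omega_j)+\tilde p(T,\omega_j)/\gamma$. The estimates \eqref{eq:analyticstable} and \eqref{eq:relustable} below give $\sum_jw_j|\tilde y_j-y_j|\le C\eps_K$. Up to this small change of labels, the selected samples play the role of support vectors.

\section{Examples and lower bounds}
\label{sec:examples}

In \cite{shooting}, positions and momenta are optimized freely. We now show that this freedom does not improve the rates as long as the ensembles stay bounded. All examples use the affine model.

\textbf{Learning a translation.}
Call a $K$-particle ensemble \emph{$B$-bounded} if $\max_j|q_j(t)|\le B$ and $\sum_j|p_j(t)|\le B$ on $[0,T]$. The thinnings in Corollary~\ref{cor:training} are $B$-bounded with $B$ independent of $K$. One elementary regression problem shows that both \ReLU\ exponents are optimal (Appendix~\ref{app:lowerrelu}).

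\begin{theorem}\label{thm:lowerrelu}
Let $d\ge1$, $T=1$, $\sigma=\ReLU$ and $\ell(x,y)=\frac12|x-y|^2$. Let $x$ be uniform on $[-1,0]\times[-2,-1]^{d-1}$ and let $y=x+\eta e_1$, where $\eta>0$ is fixed and small enough. Then $\E$ has a unique minimizer $\theta$. For every $B$ there is $c>0$ such that, for all $K\ge1$, the weights $\tilde\theta$ of every $B$-bounded $K$-particle ensemble satisfy
\[
\|\tilde\theta-\theta\|_2\ge cK^{-2},\qquad \E(\tilde\theta)-\E(\theta)\ge cK^{-4}.
\]
\end{theorem}

The data carry momentum through the kink at a steady rate, while $K$ particles can do so at only $K$ instants.

\textbf{Perturbing a translation.}
For $\tanh$, the hard examples are small perturbations of a flow at constant velocity. The positions of the competing particles need not be bounded (Appendix~\ref{app:lowertanh}).

\begin{theorem}\label{thm:lowertanh}
Let $\sigma=\tanh$, $d\ge1$ and $M,T,B>0$. For every sufficiently large $K$ there is a finitely supported ensemble with $|p|\le M$ whose weights $\theta$ satisfy
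\[
\|\tilde\theta-\theta\|_\infty\ge\exp\Big(-\frac{400\,dK}{MT}\Big)
\]
for all $K$-particle ensembles with $\sum_j|\tilde p_j(0)|\le B$. If $T=1$ and $M$ is small enough in terms of $d$, then $\theta$ is the unique minimizer of a least-squares problem \eqref{eq:objective}, and $\E(\tilde\theta)-\E(\theta)\ge c\exp(-1200\,dK/M)$, with $c>0$ independent of $K$.
\end{theorem}

Fix $d$, and let $MT\ge1$ and $B\ge M$. By Theorems~\ref{thm:analytic} and~\ref{thm:lowertanh}, the worst-case number of particles needed for accuracy $\eps$ is, for all small $\eps$, of order
\[
MT\,\log(1/\eps),
\]
with constants depending only on $d$. Each further digit costs a number of particles proportional to depth times momentum.

\textbf{Four particles with two futures.}
This example shows why stability cannot be taken for granted in Theorem~\ref{thm:relu}. Let $d=1$ and $\sigma=\ReLU$, and start from the pairs
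\[
(q_j,p_j)=(0,-1),\quad(-1,1),\quad(1,-1),\quad(2,1).
\]
With $\sigma'(0)=0$, one solution has $A\equiv1$ and $b\equiv0$. The first two particles are at rest, and for the other two, $q_j$ is multiplied by $e^t$ and $p_j$ by $e^{-t}$. Alternatively, solve the smooth system in which the first particle is treated as active. Then $\dot b(0)=1$, so $q_1(t)=t^2/2+O(t^3)$ is positive for small $t>0$. This is a second solution with the same initial conditions.

\section{Discussion and Conclusions}

A Hamiltonian particle ensemble is best understood as a quadrature rule along depth. Its optimal worst-case rate is $K^{-2}$ for \ReLU\ and exponential for $\tanh$, in every dimension, and the error in the objective is the square of these. This justifies the choice $K\ll n$ on which the shooting formulation rests.

The results have limits. The thinning is built from the trajectory that it approximates, so we show that good initial conditions exist, and not that gradient descent finds them. The lower bounds concern bounded ensembles. For \ReLU\ the exponents are independent of $d$, but the constants may grow quickly with $d$ through $\kappa$. For the \ReLU\ \UpDown\ model the margin remains a hypothesis, because the lifted inputs have no density on the augmented space. It would be interesting to know the rate without a margin, and the exact power of $d$ in Theorem~\ref{thm:analytic} for $\tanh$.

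\section*{Broader Impact}

This work is theoretical. One practical point is that a thinning stores training inputs verbatim, so releasing its initial conditions releases those inputs.

\begin{thebibliography}{99}

\bibitem{bayer} C.~Bayer and J.~Teichmann. The proof of Tchakaloff's theorem. \emph{Proc. Amer. Math. Soc.}, 134, 2006.

\bibitem{birman} M.~Sh. Birman and M.~Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.}, 73, 1967.

\bibitem{bonnet} B.~Bonnet, C.~Cipriani, M.~Fornasier, and H.~Huang. A measure theoretical approach to the mean-field maximum principle for training NeurODEs. arXiv:2107.08707.

\bibitem{carrillo} J.~A. Carrillo, Y.-P. Choi, M.~Hauray, and S.~Salem. Mean-field limit for collective behavior models with sharp sensitivity regions. \emph{J. Eur. Math. Soc.}, 21, 2019.

\bibitem{chen} R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt, and D.~Duvenaud. Neural ordinary differential equations. In \emph{NeurIPS}, 2018.

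\bibitem{clarke} F.~Clarke. \emph{Functional Analysis, Calculus of Variations and Optimal Control}. Springer, 2013.

\bibitem{cosentino} F.~Cosentino, H.~Oberhauser, and A.~Abate. Carath\'eodory sampling for stochastic gradient descent. \emph{arXiv}, 2020.

\bibitem{crisan} D.~Crisan and E.~McMurray. Cubature on Wiener space for McKean--Vlasov SDEs with smooth scalar interaction. \emph{Ann. Appl. Probab.}, 29, 2019.

\bibitem{hinze} K.~Deckelnick and M.~Hinze. A note on the approximation of elliptic control problems with bang-bang controls. \emph{Comput. Optim. Appl.}, 51, 2012.

\bibitem{dobrushin} R.~L. Dobrushin. Vlasov equations. \emph{Funct. Anal. Appl.}, 13, 1979.

\bibitem{durrleman} S.~Durrleman, S.~Allassonni\`ere, and S.~Joshi. Sparse adaptive parameterization of variability in image ensembles. \emph{IJCV}, 101, 2013.

\bibitem{ehl} W.~E, J.~Han, and Q.~Li. A mean-field optimal control formulation of deep learning. \emph{Res. Math. Sci.}, 6, 2019.

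\bibitem{filippov} A.~F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{hayakawa} S.~Hayakawa, H.~Oberhauser, and T.~Lyons. Positively weighted kernel quadrature via subsampling. In \emph{NeurIPS}, 2022.

\bibitem{jabir} J.-F. Jabir, D.~\v{S}i\v{s}ka, and {\L}.~Szpruch. Mean-field neural ODEs via relaxed optimal control. arXiv:1912.05475.

\bibitem{kt} A.~N. Kolmogorov and V.~M. Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14, 1959.

\bibitem{liao} H.~Liao, A.~R. M\'esz\'aros, C.~Mou, and C.~Zhou. Convergence analysis of controlled particle systems arising in deep learning: from finite to infinite sample size. arXiv:2404.05185.

\bibitem{litterer} C.~Litterer and T.~Lyons. High order recombination and an application to cubature on Wiener space. \emph{Ann. Appl. Probab.}, 22, 2012.

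\bibitem{owhadi} H.~Owhadi. Do ideas have shape? Idea registration as the continuous limit of artificial neural networks. arXiv:2008.03920.

\bibitem{petrova} G.~Petrova and P.~Wojtaszczyk. Lipschitz widths. \emph{Constr. Approx.}, 57, 2023.

\bibitem{raviart} P.-A. Raviart. An analysis of particle methods. In \emph{Numerical Methods in Fluid Dynamics}, Lecture Notes in Math. 1127. Springer, 1985.

\bibitem{siegel} J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.}, 24, 2024.

\bibitem{shooting} F.-X. Vialard, R.~Kwitt, S.~Wei, and M.~Niethammer. A shooting formulation of deep learning. In \emph{NeurIPS}, 2020. arXiv:2006.10330.

\end{thebibliography}

\newpage
\appendix
\section*{Supplementary material}

\S\ref{app:analytic} and \S\ref{app:relu} construct the thinnings. \S\ref{app:margin} verifies the margin condition, and \S\ref{app:objective} passes from the weights to the objective. \S\ref{app:lowerrelu} and \S\ref{app:lowertanh} prove the lower bounds. The constants $c$ and $C$ may change from line to line.

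Both constructions use the following form of Carath\'eodory's theorem.

\begin{lemma}[see \cite{bayer}]\label{lem:cara}
Given $N$ integrable real functions on a probability space $(\Omega,\mu)$, there is a convex combination $\nu$ of at most $N+1$ point masses under which each of these functions has the same integral as under $\mu$.
\end{lemma}

The \emph{residual} of $\nu$ is its quadrature error along the original trajectories,
\[
\res(t)=\int g(t,\omega)\ud(\nu-\mu)(\omega).
\]
The weights of the corresponding thinning satisfy
\begin{equation}\label{eq:split}
\tilde\theta-\theta=\res+\int\big(X(\tilde q)^\top\tilde p-X(q)^\top p\big)\ud\nu .
\end{equation}

\section{Thinning for analytic activations}
\label{app:analytic}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Replace $(t,q,p,\theta)$ by $(\Lambda t,\,q/r,\,p/M,\,\theta/(\beta M))$ and $X$ by $X(r\,\cdot)/\beta$. This preserves \eqref{eq:ensemble}. We may therefore assume that $r=\beta=M=1$ and that the time horizon is $S=\Lambda T$. By the Cauchy estimates, the first and second derivatives of $X$, as multilinear maps, are bounded by absolute constants within distance $1/2$ of the positions. All constants in this proof are absolute.

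\textbf{Regularity in depth.}
Regard $z(t)=(q(t,\cdot),p(t,\cdot))$ as a point of the Banach space of bounded measurable maps $\Omega\to\mathbb C^{2d}$, with the supremum norm. Substituting the formula for $\theta$ turns \eqref{eq:ensemble} into an autonomous equation $\dot z=F(z)$. On the ball of radius $1/2$ around any $z(t_0)$, the map $F$ is holomorphic, bounded by $C$ and $C$-Lipschitz.

Picard iteration in complex time therefore extends $z$ holomorphically to a disc $|t-t_0|\le2c$, with values in that ball. On this disc $|g(t,\omega)|\le3/2$. Hence, on $|t-t_0|\le c$, the function $g(\cdot,\omega)$ is within $3\cdot2^{-N}$ of its Taylor polynomial of degree $N-1$ at $t_0$, for every $\omega$.

\textbf{Selection.}
Cover $[0,S]$ by $\lceil S/c\rceil$ such intervals. Apply Lemma~\ref{lem:cara} to all the coefficients of these Taylor polynomials, which are bounded real functions of $\omega$. We obtain $\nu$ with
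\[
K\le1+mN\lceil S/c\rceil,\qquad\|\res\|_\infty\le6\cdot2^{-N}.
\]

\textbf{Stability.}
Let $D(t)$ be the maximum of $|\tilde z(t,\omega)-z(t,\omega)|$ over the atoms of $\nu$. As long as $D\le1/2$, equations \eqref{eq:split} and \eqref{eq:ensemble} give
\[
|\tilde\theta-\theta|\le6\cdot2^{-N}+CD,\qquad D(t)\le C\int_0^t\big(D+|\tilde\theta-\theta|\big)\ud s .
\]
By Gr\"onwall's lemma,
\begin{equation}\label{eq:analyticstable}
D(t)+|\tilde\theta(t)-\theta(t)|\le C\,2^{-N}e^{CS}.
\end{equation}
Choose $N\le C(1+S+\log(1/\eps))$ so that the right side is at most $\eps/4$. Then $D$ never reaches $1/2$, and the estimate holds on all of $[0,S]$.
\end{proof}

\section{Thinning for the \ReLU\ activation}
\label{app:relu}

In this section the hypotheses of Theorem~\ref{thm:relu} hold, $\eps\le1$, and constants depend only on $R,T,\kappa$. The map $X$ is $2$-Lipschitz and $\|X(x)\|\le2|x|+1$. So $\theta$ is bounded, and $q$, $p$, $g$ and $\theta$ are $C$-Lipschitz in time. Let $V\ge1$ be such a bound for $|\dot q|$.

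For a closed interval $J\subset[0,T]$, let $Z_J$ be the set of $\omega$ for which some $q_i(\cdot,\omega)$, $i\in I$, vanishes on $J$. Call $J$ \emph{good} if
\[
|J|^2\le\eps\qquad\text{and}\qquad|J|\,\mu(Z_J)\le\eps .
\]

\begin{lemma}\label{lem:partition}
The interval $[0,T]$ can be divided into at most $1+2(T+\kappa V)\eps^{-1/2}$ good intervals.
\end{lemma}

\begin{proof}
Start from $[0,T]$ and bisect every interval that is not good. The process stops, because intervals of length at most $\eps$ are good. The final number of intervals is one more than the number of bisections.

There are $T/h$ dyadic intervals of length $h$, hence at most $2T\eps^{-1/2}$ of length greater than $\sqrt\eps$. Now let $\eps<h\le\sqrt\eps$. If $|J|=h$ and $\omega\in Z_J$, then $\min_{i\in I}|q_i(t,\omega)|\le Vh$ throughout $J$. Summing over the dyadic intervals of length $h$ gives
\[
\sum_J|J|\,\mu(Z_J)\le\int O_{Vh}\ud\mu\le\kappa Vh .
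\]
So at most $\kappa Vh/\eps$ of them are not good. The sum of this bound over the dyadic lengths $h\le\sqrt\eps$ is at most $2\kappa V\eps^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:selection}
There is a probability measure $\nu$, supported on at most $Cm\eps^{-1/2}$ points, such that
\[
\|\res\|_\infty\le C\eps\qquad\text{and}\qquad\int O_\delta\ud\nu\le(2\kappa+T)\,\delta\quad\text{for all }\delta\ge\eps .
\]
\end{lemma}

\begin{proof}
Take the partition of Lemma~\ref{lem:partition}, and apply Lemma~\ref{lem:cara} to three families of functions:
\begin{itemize}
\item the $m$ components of $g(t,\cdot)$, for each endpoint $t$ of the partition;
\item the indicator of $Z_J$, for each interval $J$ of the partition;
\item the functions $O_{2^k\eps}$, for $0\le k\le\lceil\log_2(1/\eps)\rceil$.
\end{itemize}
There are at most $Cm\eps^{-1/2}$ of them. The third family gives the second claim for $\delta\le1$, since $O_\delta$ increases with $\delta$. For $\delta\ge1$ it follows from $O_\delta\le T$.

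Let $\bar g$ be the piecewise linear interpolant of $g$ in time. By the choice of the first family, $\int\bar g\ud(\nu-\mu)=0$. Fix an interval $J$. Since $g$ is Lipschitz, $|g-\bar g|\le C|J|$ on $J$ for every $\omega$.

If $\omega\notin Z_J$, the signs of $q_I$ are constant on $J$. There $X(q)$ is a fixed affine function of $q$, and $\partial_xf(q,\theta)$ is a fixed linear function of $\theta$. As $\theta$ is Lipschitz, $\dot q$, $\dot p$ and $\dot g$ are $C$-Lipschitz on $J$, so $|g-\bar g|\le C|J|^2$. Using $\nu(Z_J)=\mu(Z_J)$, we obtain for $t\in J$
\[
|\res(t)|\le\int|g-\bar g|\ud(\nu+\mu)\le C\big(|J|^2+|J|\,\mu(Z_J)\big)\le C\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Take $\nu$ from Lemma~\ref{lem:selection} and any solution of the thinned system. Put
\[
\xi(t)=\eps+\int_0^t|\tilde\theta-\theta|\ud s ,
\]
and consider the times for which $\xi(t)\le2$. For these times, Gr\"onwall's lemma bounds $\tilde q$ and $\tilde p$ by $C$, and gives
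\[
|\tilde q(s)-q(s)|\le C_1\xi(t)\qquad\text{for }s\le t,
\]
where we take $C_1\ge1$.

If $\min_{i\in I}|q_i(s)|>C_1\xi(t)$, then $q_I(s)$ and $\tilde q_I(s)$ have the same strict signs. Whatever values are used for $\sigma'(0)$, it follows that at time $s\le t$
\[
\|\partial_xf(\tilde q,\tilde\theta)-\partial_xf(q,\theta)\|
\le2|\tilde\theta-\theta|+|\theta|\,\one\Big\{\min_{i\in I}|q_i|\le C_1\xi(t)\Big\}.
\]
Gr\"onwall's lemma for the momentum equation now gives
\[
|\tilde p(t,\omega)-p(t,\omega)|\le C\big(\xi(t)+O_{C_1\xi(t)}(\omega)\big).
\]
Since $C_1\xi(t)\ge\eps$, the second claim of Lemma~\ref{lem:selection} applies, and
\begin{equation}\label{eq:relustable}
\int\big(|\tilde q(t)-q(t)|+|\tilde p(t)-p(t)|\big)\ud\nu\le C\xi(t).
\end{equation}
By \eqref{eq:split} and the first claim of that lemma, $\dot\xi=|\tilde\theta-\theta|\le C_2\xi$. Hence $\xi\le\eps e^{C_2T}$. If $\eps\le\eps_0:=e^{-C_2T}$, then $\xi$ never reaches $2$. The solution stays bounded, so it extends to $[0,T]$, and $\|\tilde\theta-\theta\|_\infty\le C_2e^{C_2T}\eps$.
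\end{proof}

\section{The margin condition}
\label{app:margin}

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
(a) The flow $\varphi^\theta_t$ and its inverse are Lipschitz with constant $e^{\sqrt T\|\theta\|_2}$. The law of $q(t)$ therefore has bounded density and bounded support, uniformly in $t$ and in $\|\theta\|_2\le R$. Consequently
\begin{equation}\label{eq:slab}
\mathbb P\Big(\min_i|q_i(t)|\le\delta\Big)\le C\delta\qquad\text{for all }t\in[0,T],\ \delta\ge0 .
\end{equation}
Integrating in $t$ proves (a).

(b) Put $\delta_0=n^{-2/3}$. Let $\theta$ and $\theta'$ be two paths in the stated class, with trajectories $q,q'$ from the same input and with primitives $\Theta,\Theta'$ vanishing at $0$. We have
\[
q'(t)-q(t)=\int_0^t\big(X(q')-X(q)\big)\theta'\ud s+\int_0^tX(q)(\theta'-\theta)\ud s .
\]
The map $s\mapsto X(q(s))$ is Lipschitz. Integrating the last term by parts and using Gr\"onwall's lemma gives $\|q'-q\|_\infty\le C\|\Theta'-\Theta\|_\infty$.

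The primitives form a bounded subset of $C^{1,1}([0,T];\R^m)$. Such a set has a $\delta$-net in the uniform norm with at most $\exp(C\delta^{-1/2})$ elements \cite{kt}. So the class has a subset $\mathcal N$, of size at most $\exp(Cn^{1/3})$, such that the trajectories of each $\theta$ are uniformly within $\delta_0$ of those of some $\theta'\in\mathcal N$. For this pair,
\[
O^\theta_\delta\le O^{\theta'}_{2\delta}\qquad\text{for all }\delta\ge\delta_0 .
\]

Fix $\theta'\in\mathcal N$ and $\delta=2^k\delta_0$ with $k\ge0$. The variables $Y_j=O^{\theta'}_\delta(x_j)/T$ are independent, lie in $[0,1]$, and have mean at most $C\delta$ by (a). Since $e^Y\le1+2Y$ on $[0,1]$, Markov's inequality gives
\[
\mathbb P\Big(\sum_jY_j\ge\lambda n\delta\Big)\le\exp\big(-(\lambda-2C)\,n\delta\big)=\exp\big(-(\lambda-2C)\,2^kn^{1/3}\big).
\]
For a large constant $\lambda$, the sum of these probabilities over $k$ and $\mathcal N$ is at most $\exp(-n^{1/3})$. Outside the union of these events, \eqref{eq:margin} holds for the whole class with $\kappa=4\lambda T$.
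\end{proof}

\section{Expansion of the objective}
\label{app:objective}

Let $\theta,u\in L^2$. Let $q$ and $\hat q$ be the data trajectories for $\theta$ and $\theta+u$. Let $p$ solve the momentum equation along $q$, with $p(T)=-\nabla\ell(q(T),y)$. Differentiating $p\cdot(\hat q-q)$ in time and integrating over $[0,T]$ gives the identity
\begin{equation}\label{eq:expansion}
\E(\theta+u)-\E(\theta)=\Big\langle\theta-\int g\ud\rho,\ u\Big\rangle_{L^2}+\frac12\|u\|_2^2+\int(R_0-R_1-R_2)\ud\rho ,
\end{equation}
where
\begin{align*}
R_0&=\ell(\hat q(T),y)-\ell(q(T),y)-\nabla\ell(q(T),y)\cdot(\hat q(T)-q(T)),\\
R_1&=\int_0^Tp\cdot\big(X(\hat q)-X(q)\big)u\ud t,\\
R_2&=\int_0^Tp\cdot\big(f(\hat q,\theta)-f(q,\theta)-\partial_xf(q,\theta)(\hat q-q)\big)\ud t .
\end{align*}
Suppose that $\|\theta\|_2\le R$ and $\|u\|_2\le\delta\le1$, and put $P=\sup|p|$. Then $|\hat q-q|\le C\delta$, where we take $C\ge1$. So $|R_0|\le C\delta^2$ and $|R_1|\le CP\delta^2$. If $X$ is $C^2$, then also $|R_2|\le CP\delta^2$. For a \ReLU\ model the integrand of $R_2$ vanishes when $q_I$ and $\hat q_I$ have the same strict signs, so
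\begin{equation}\label{eq:R2}
|R_2|\le CP\delta\int_0^T|\theta|\,\one\Big\{\min_{i\in I}|q_i|\le C\delta\Big\}\ud t .
\end{equation}

\textbf{Minimizers.}
Minimizers exist by the direct method, because weak convergence in $L^2$ implies uniform convergence of the trajectories. If $X$ is $C^2$, the last term of \eqref{eq:expansion} is $O(\|u\|_2^2)$. The same holds for the affine \ReLU\ model with a bounded input density, by \eqref{eq:slab} and \eqref{eq:R2}. In both cases the linear term must vanish at a minimizer, which is therefore critical. For a \ReLU\ model with finitely many samples, this conclusion is the nonsmooth maximum principle with free endpoint \cite[Chapter~22]{clarke}.

\begin{lemma}\label{lem:gap}
Let $\theta$ be critical, with $\|\theta\|_2\le R$.
\begin{enumerate}
\item[(a)] Suppose that $X$ is $C^2$, or that the model is a \ReLU\ model with margin $\kappa$ down to scale $\delta$. If $\|u\|_2\le\delta\le1$, then $|\E(\theta+u)-\E(\theta)|\le C\delta^2$.
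\item[(b)] Consider the affine model with $T=1$ and $\ell=\frac12|x-y|^2$. Let $\sigma=\tanh$, or let $\sigma=\ReLU$ and let the inputs have a bounded density. If $P$ and $\|\theta\|_2$ are small enough, then
\[
\E(\theta+u)-\E(\theta)\ge\tfrac14\|u\|_2^2\qquad\text{for all }u\in L^2 .
\]
The required smallness depends only on $d$ for $\tanh$. For \ReLU\ it also depends on the input distribution.
\end{enumerate}
\end{lemma}

\begin{proof}
The linear term in \eqref{eq:expansion} vanishes, and $\|\theta\|_\infty\le CP$. In the \ReLU\ case, \eqref{eq:R2} and \eqref{eq:margin} then give $\int|R_2|\ud\rho\le CP\delta^2$. This proves (a).

In (b) we have $R_0\ge0$, and we may take $\delta=\|u\|_2$, using Proposition~\ref{prop:margin}(a) for \ReLU. For $\|u\|_2\le1$ the difference is thus at least $(\frac12-CP)\|u\|_2^2$. For $\tanh$ this constant does not depend on the data, since $X$ and its first two derivatives are bounded on $\R^d$. For $\|u\|_2\ge1$, use
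\[
\E(\theta+u)\ge\tfrac12\big(\|u\|_2-\|\theta\|_2\big)^2,\qquad\E(\theta)\le\tfrac12\big(\|\theta\|_2^2+P^2\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:training}]
Since $\|\theta\|_2\le R$, Gr\"onwall's lemma bounds $q$ forward in time and $p$ backward in time, independently of $n$. By \eqref{eq:ensemble}, $\theta$ is then bounded and Lipschitz, also independently of $n$.

In case (a), $X$ extends holomorphically and boundedly to a neighborhood of a fixed ball containing the trajectories, and we apply Theorem~\ref{thm:analytic}. In cases (b) and (c), we apply Proposition~\ref{prop:margin} and then Theorem~\ref{thm:relu}, with $\eps$ a large constant multiple of $\eps_K$. Lemma~\ref{lem:gap}(a) gives the bound on the objective.
\end{proof}

\section{Lower bound for the \ReLU\ activation}
\label{app:lowerrelu}

\begin{proof}[Proof of Theorem~\ref{thm:lowerrelu}]
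\textbf{The minimizer.}
Let $\theta$ be a minimizer. Then $\|\theta\|_2^2\le2\E(0)=\eta^2$, so for small $\eta$ the coordinates $q_2,\dots,q_d$ stay negative. The first coordinate therefore solves
\[
\dot q_1=a\,\sigma(q_1)+b_1,\qquad a:=A_{11}.
\]
Setting all other entries of $\theta$ to zero leaves $q_1$ unchanged and removes the loss in the other coordinates. It also lowers the penalty unless they were already zero. So they vanish.

We have $q_1=x_1+O(\eta)$ with $x_1\le0$, hence $\sigma(q_1)=O(\eta)$ and $p=O(\eta)$. The optimality equations give $a=O(\eta^2)$, and then
\[
q_1(1)=x_1+\int_0^1b_1\ud t+O(\eta^3),\qquad p_1(t)=\eta-\int_0^1b_1\ud s+O(\eta^3).
\]
Since $b_1=\int p_1\ud\rho$, both $b_1$ and $p_1$ equal $\eta/2+O(\eta^3)$, uniformly. Fix $\eta<1$ so small that both lie in $[\eta/4,\eta]$ and that Lemma~\ref{lem:gap}(b) applies. That lemma gives uniqueness, and reduces the theorem to the bound on $\|\tilde\theta-\theta\|_2$.

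Let $\lambda(t)=\int\one\{q_1(t)<0\}\,p_1(t)\ud\rho$ be the momentum that has not yet crossed the kink. While $q_1<0$, the momentum $p_1$ is constant and $\dot q_1=b_1$. The inputs that cross between times $s<t$ have mass $\int_s^tb_1$, and none crosses back. Thus
\begin{equation}\label{eq:flux}
\lambda(s)-\lambda(t)\ge\frac{\eta^2}{16}\,(t-s).
\end{equation}
Moreover $\frac{\mathrm d}{\mathrm dt}\big(p_1\sigma(q_1)\big)=b_1p_1\one\{q_1>0\}$ almost everywhere. Integrating over the data gives
\begin{equation}\label{eq:adot}
\dot a=b_1(b_1-\lambda).
\end{equation}

\textbf{The competitor.}
Take a $B$-bounded $K$-particle ensemble, and put $u=\tilde\theta-\theta$. From now on, constants depend on $d,\eta,B$. The function $u$ is $C$-Lipschitz. If $\|u\|_\infty\ge\eta/(8+8B)$, then $\|u\|_2\ge c$ and we are done. Otherwise, at any zero of the first coordinate $\tilde q_{j1}$ of a particle,
\[
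\dot{\tilde q}_{j1}=\tilde b_1+\sum_{i\ge2}\tilde A_{1i}\,\sigma(\tilde q_{ji})\ge\frac\eta4-(1+B)\|u\|_\infty>0 .
\]
So each $\tilde q_{j1}$ vanishes at most once. Divide $[0,1]$ into $2K$ intervals of length $h=1/(2K)$. At least $K$ of them contain none of these zeros in their interior.

Let $J$ be the interior of such an interval. The sum $\lambda_J$ of $\tilde p_{j1}$ over the particles with $\tilde q_{j1}<0$ is constant on $J$, and $|\lambda_J|\le B$. The entry $\tilde a=\tilde A_{11}$ is the sum of $\tilde p_{j1}\tilde q_{j1}$ over the remaining particles. When we differentiate it, the terms containing $\tilde A_{11}$ cancel, leaving
\[
\dot{\tilde a}=\tilde b_1(\tilde b_1-\lambda_J)+\sum_{j:\,\tilde q_{j1}>0}\ \sum_{i\ge2}\Big(\tilde A_{1i}\,\tilde p_{j1}\,\sigma(\tilde q_{ji})-\tilde A_{i1}\,\tilde p_{ji}\,\tilde q_{j1}\Big).
\]
The entries $\tilde A_{1i}$ and $\tilde A_{i1}$ with $i\ge2$ are entries of $u$. Subtracting \eqref{eq:adot}, we get
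\begin{equation}\label{eq:difference}
\Big|\frac{\mathrm d}{\mathrm dt}(\tilde a-a)-b_1(\lambda-\lambda_J)\Big|\le C|u|\qquad\text{on }J .
\end{equation}

By \eqref{eq:flux}, on the first or the last quarter of $J$ the function $\lambda-\lambda_J$ has constant sign and modulus at least $ch$. Let $\chi$ be the tent function of height one on that quarter. Multiply \eqref{eq:difference} by $\chi$ and integrate by parts:
\[
ch^2\le\Big|\int\chi\,b_1(\lambda-\lambda_J)\ud t\Big|\le\int\big(|\dot\chi|+C\chi\big)|u|\ud t\le Ch^{-1/2}\|u\|_{L^2(J)} .
\]
Hence $\|u\|_{L^2(J)}^2\ge ch^5$. Summing over $K$ intervals gives $\|u\|_2^2\ge cK^{-4}$.
\end{proof}

\section{Lower bound for the hyperbolic tangent}
\label{app:lowertanh}

\begin{proof}[Proof of Theorem~\ref{thm:lowertanh}]
Constants may depend on $d,M,T,B$, but not on the number of particles.

\textbf{Covering the competitors.}
In the variables $s_j=\tanh q_j$, with $\odot$ denoting the componentwise product, the shooting equations read
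\[
\dot s_j=(1-s_j^2)\odot(As_j+b),\quad
\dot p_j=-(1-s_j^2)\odot A^\top p_j,\quad
A=\sum_jp_js_j^\top,\quad b=\sum_jp_j .
\]
The Hamiltonian $\frac12|\theta|^2$ is conserved. A bound on $\sum_j|p_j(0)|$ therefore bounds $\theta$ and $\sum_j|p_j(t)|$ on $[0,T]$. Under these bounds the right side is $C$-Lipschitz for the norm $\max_j|s_j|+\sum_j|p_j|$. So the map from initial conditions to $\theta\in L^\infty$ is $C$-Lipschitz for this norm. By continuity this remains true for $s_j$ in the closed cube $[-1,1]^d$.

Let $\mathcal S_K$ be the set of weight paths of the competitors. It is a Lipschitz image of a bounded set in a normed space of dimension $2dK$. For $\eps\le1$ it is thus covered by $(C/\eps)^{2dK}$ balls of radius $\eps$.

\textbf{A family of targets.}
If all coordinates of the positions and momenta except the first are zero, they remain zero. We therefore construct the targets in dimension one. Put
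\[
N=4dK,\qquad v=M/4,\qquad\Delta=vT/N,\qquad\zeta=e^{-5/\Delta}.
\]
Place two anchor particles at $s=\pm1$, each with momentum $v/2$. In the variables $(s,p)$ they are stationary, and they contribute the constant $\theta^0=(0,v)$ to the weights $(A,b)$. Add $N$ particles with positions $-k\Delta$ and initial momenta $\alpha_k$, for $k=1,\dots,N$. Write $|\alpha|_1=\sum_k|\alpha_k|$, and assume $|\alpha|_1\le1$. The resulting weights satisfy
\begin{equation}\label{eq:family}
\theta^\alpha=\theta^0+G_{\theta^\alpha}\alpha,\qquad\|\theta^\alpha-\theta^0\|_\infty\le C|\alpha|_1 .
\end{equation}
Here $G_\theta\alpha=\sum_kp_k\,(s_k,1)$ is the contribution of the $N$ particles when they are driven by a prescribed path $\theta$. It is linear in $\alpha$, and for bounded paths Gr\"onwall's lemma gives
\begin{equation}\label{eq:Glip}
\|(G_\theta-G_{\theta'})\alpha\|_\infty\le C\|\theta-\theta'\|_\infty|\alpha|_1 .
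\end{equation}

\textbf{The family is well separated.}
Under $\theta^0$ the particles move at speed $v$ and keep their momenta. At time $lT/N$, for $l=1,\dots,N$, the two components of $G_{\theta^0}\alpha$ add up to
\[
\sum_k\alpha_k\big(1+\tanh((l-k)\Delta)\big)=e^{l\Delta}\sum_k\sech((l-k)\Delta)\,e^{-k\Delta}\alpha_k .
\]
The Fourier formula $\sech x=\frac12\int_\R\sech(\pi\tau/2)\,e^{ix\tau}\ud\tau$ shows that, for $z\in\R^N$,
\[
\sum_{k,l}z_kz_l\sech((l-k)\Delta)\ge\frac12\int_{|\tau|\le\pi/\Delta}\sech\Big(\frac{\pi\tau}2\Big)\Big|\sum_kz_ke^{ik\Delta\tau}\Big|^2\ud\tau\ge\frac\pi\Delta\,e^{-\pi^2/(2\Delta)}|z|^2 .
\]
The factors $e^{\pm k\Delta}$ lie between $e^{-vT}$ and $e^{vT}$, and passing between norms on $\R^N$ costs a power of $N$. Since $\pi^2/2<5$, for large $N$ we obtain
\[
\|G_{\theta^0}\alpha\|_\infty\ge\zeta\,|\alpha|_1 .
\]
By \eqref{eq:family},
\[
\theta^\alpha-\theta^{\alpha'}=G_{\theta^0}(\alpha-\alpha')+(G_{\theta^\alpha}-G_{\theta^0})(\alpha-\alpha')+(G_{\theta^\alpha}-G_{\theta^{\alpha'}})\alpha' .
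\]
Let $|\alpha|_1,|\alpha'|_1\le c_1\zeta$, with $c_1$ a small constant. By \eqref{eq:family} and \eqref{eq:Glip}, the second term has norm at most $\frac\zeta2|\alpha-\alpha'|_1$, and the third has norm at most $\|\theta^\alpha-\theta^{\alpha'}\|_\infty$. Therefore
\begin{equation}\label{eq:separated}
\|\theta^\alpha-\theta^{\alpha'}\|_\infty\ge\frac\zeta4\,|\alpha-\alpha'|_1 .
\end{equation}

\textbf{Comparison of volumes.}
Put $\eps=\zeta^5=\exp(-400\,dK/(MT))$. Suppose that every $\theta^\alpha$ with $|\alpha|_1\le c_1\zeta$ lies within $2\eps$ of $\mathcal S_K$. These paths are then covered by $(C/\eps)^{N/2}$ balls of radius $3\eps$. By \eqref{eq:separated}, the ball $\{|\alpha|_1\le c_1\zeta\}$ is covered by as many sets of diameter at most $24\eps/\zeta$. Comparing volumes gives
\[
\Big(\frac{c_1\zeta^2}{24\eps}\Big)^N\le\Big(\frac C\eps\Big)^{N/2},\qquad\text{that is,}\qquad\zeta^{-3}\le C\zeta^{-5/2}.
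\]
This fails for large $K$. So some $\theta^\alpha$ is at distance more than $2\eps$ from $\mathcal S_K$. Move the anchors to finite positions, so far out that the weights change by less than $\eps$. The resulting path $\theta$ is at distance more than $\eps$ from $\mathcal S_K$.

\textbf{Normalization.}
Discard particles with zero momentum. Give each remaining particle a mass $w_j$ proportional to $|p_j(0)|$, with $\sum_jw_j=1$, and replace its momentum by $p_j/w_j$. This is an ensemble in the sense of \eqref{eq:ensemble}, with the same weights. Its momenta are at most $(v+c_1\zeta)e^{T\|A\|_\infty}$. This is less than $M$ for large $K$, because $\|A\|_\infty\le C\zeta$.

Finally, let $T=1$ and $\ell=\frac12|x-y|^2$, and give each input $q(0)$ the label $q(1)+p(1)$. Then $\theta$ is critical for these weighted data. For small $M$, Lemma~\ref{lem:gap}(b) shows that it is the unique minimizer and that $\E(\tilde\theta)-\E(\theta)\ge\frac14\|\tilde\theta-\theta\|_2^2$. The function $\tilde\theta-\theta$ is $C$-Lipschitz and has uniform norm at least $\eps$, so its squared $L^2$ norm is at least $c\eps^3$.
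\end{proof}

\end{document}
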